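# Linear Grounding for Reactive Answer Set Programming with Monotone Time Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Reactive ASP, due to Broda, Sadri and Butler, maps the reactive rule language KELPS with time horizon $n$ to answer set programs. Its grounding is polynomial in $n$, with degree up to the number of time variables in a rule. This paper determines how far that degree can be lowered, for frameworks whose non-time variables have been instantiated and whose temporal constraints are monotone, as orderings, delays and deadlines are. Suppose each rule has at most $r$ disjuncts and shares at most $s$ time variables between antecedent and consequent. For mappings that evaluate the two sides separately, as Reactive ASP does, the optimal worst-case degree is exactly $\min(s,2r)$, when deadlines may grow with $n$. Without the separation the degree is 1. We give a mapping whose answer sets correspond one-to-one to the reactive models, and whose grounding has size $s^{2r}n$ times a polynomial in the length of the framework, whatever the deadlines. Its clauses have a single time variable. We show that such programs, if their time offsets stay close to multiples of the deadline, must in the worst case have length exponential in $r$, even for $s=2$.

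## 1 Introduction

A reactive rule says that whenever one pattern of events and states has occurred, another must follow. In KELPS (Kowalski and Sadri 2016) both patterns can extend over several time points, related by orderings and deadlines. Broda, Sadri and Butler (2021) introduced $n$-distant KELPS, in which time stops at $n$, and mapped it soundly and completely to Answer Set Programming (ASP). Their mapping, *Reactive ASP*, lets a KELPS agent state preferences and look ahead.

The cost is paid in grounding. Broda et al. examined the frame axiom and found its overhead to be linear in $n$. The reactive rules can be much more expensive. A rule with $v$ time variables can yield of the order of $n^v$ ground clauses, and a partially ordered consequent can need exponentially many clauses to define when its actions are supported. We ask how much of this cost is necessary.

We assume throughout that non-time variables have been instantiated and that temporal constraints are monotone (Section 2.1). Let $|F|$ be the length of the framework. Let $r$ bound the number of disjuncts in a rule, and $s$ the number of time variables common to its two sides. We prove the following.

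- There is a mapping with exactly one answer set per reactive model and with ground size $O(s^{2r}v^5|F|\,n)$, regardless of the numbers in the deadlines (Theorem 4.1). The coefficient of $n$ is polynomial if $r$ is bounded. It is also polynomial if $s=1$, which covers every example of Broda et al.
- This cannot be achieved by optimising the clauses that Reactive ASP uses for antecedents and consequents. The best worst-case size of a mapping that evaluates the two separately is $\Theta(n^{\min(s,2r)})$, for frameworks of bounded length (Theorem 5.1). A rule with one disjunct and a long deadline can already force quadratic size.
- Programs that are local in time, in the sense of Definition 5.2, need width exponential in $r$ (Theorem 5.2). For arbitrary non-disjunctive programs, a polynomial-time mapping would imply NP = coNP (Proposition 5.3).

The closest earlier result concerns message-passing systems. Bollig, Fortin and Gastin (2018) compile first-order logic into communicating automata, at a non-elementary cost. We also use classical facts about constraints on ordered domains. Section 6 explains both connections.

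Section 2 recalls KELPS and ASP. Section 3 presents the new mapping, beginning with an example, and Section 4 proves it correct. Section 5 contains the lower bounds. Section 6 discusses related work and Section 7 concludes.

## 2 Background

### 2.1 KELPS

A KELPS framework $F$ has an initial state, a causal theory and a set of reactive rules. Events are divided into *external events*, which are given, and *actions*. The causal theory says which fluents each event initiates and terminates. It also contains preconditions $C_{pre}$, which relate the events at one time to each other and to the preceding state. A *reactive rule* has the form

$$A\;\rightarrow\;B_1\vee\dots\vee B_r .$$

The antecedent $A$ and the disjuncts $B_i$ are conjunctions of timestamped *conditions* (event atoms and fluent literals) and temporal constraints. Variables of $A$ are universal and the others are existential. No timestamp of the consequent may precede one of the antecedent.

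We make two assumptions.

1. Every variable is a timestamp, and events and fluents have no other time arguments. Non-time variables have been instantiated over finite domains and time-independent auxiliary literals have been evaluated. An existential non-time variable thus gives rise to several disjuncts.
2. Every temporal constraint is *monotone*: it mentions only one variable, or is equivalent to $z\ge f(y)$ for a non-decreasing function $f$.

Conjunctions of monotone constraints include $y<z$, $z\le y+c$ and $z=y+c$. They also include calendar constraints such as "$z$ is no later than the end of the month containing $y$". A constraint $max(T_1,T_2,T)$ can be removed by splitting its rule or disjunct into two cases.

Fix $n\ge1$ and the external events up to time $n$, and write $[n]=\{0,\dots,n\}$. In the *$n$-distant* framework $F_n$ all variables range over $[n]$. A *history* is a choice of actions at times $1,\dots,n$, together with the external events and the resulting states.

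**Definition 2.1.** Let $act(x)$ be an action atom in a disjunct $B_i$. A *support* for it is an assignment $\theta$ to the variables of $A$ and $B_i$ that

- satisfies all their temporal constraints,
- places the timestamps of $A$ before $\theta(x)$, and
- makes true every condition of $A$ and $B_i$ timestamped before $\theta(x)$.

The action is then *supported* at time $\theta(x)$. A history is a *reactive interpretation* if it satisfies $C_{pre}$ and each action is supported at every time at which it occurs. It is a *reactive model* if it also satisfies the rules.

This is the reading of supportedness in the `supported` clauses of Broda et al. and in Step 3 of their completeness proof.

A variable is *shared* if it occurs on both sides of a rule. A rule with none is given an unconstrained dummy shared variable. We let $s\ge1$ bound the number of shared variables of a rule, and $r\ge1$ its number of disjuncts. We let $v$ bound the number of variables in an antecedent together with one disjunct. The length $|F|$ counts each number or function in a constraint as one symbol.

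### 2.2 Answer Set Programming

A *program* is a finite set of ground *clauses*, which are normal rules, choice rules `{h} :- body`, or constraints. Its *size* is its number of atom occurrences. An answer set *describes* the history given by its `happens` atoms. A program is *faithful* for $F_n$ if its answer sets describe exactly the reactive models.

We use two standard facts.

- **Splitting** (Lifschitz and Turner 1994). Suppose a program is arranged in layers, and no atom of a layer is the head of a clause in a higher layer. Then its answer sets are obtained layer by layer, each layer being partially evaluated by an answer set of those below it.
- **Well-supportedness** (Fages 1994). A set $X$ is an answer set if and only if it satisfies all clauses and has a linear order of the following kind: each atom of $X$ heads a clause whose body is true in $X$ and whose positive body atoms come earlier.

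Reactive ASP defines atoms `ant` for true instances of antecedents, and `consTrue` for the corresponding true instances of consequents. It joins them by the constraint

```
:- ant(ID,Args,Ts), not consTrue(ID,Args,Ts), time(Ts).      (1)
```

It also contains an event theory, which derives the `holds` atoms from the `happens` atoms, and constraints for $C_{pre}$. These two parts have size $O(|F|n)$, and we keep them unchanged.

## 3 Mapping KELPS to ASP in Linear Size

### 3.1 Basics of the Mapping

Suppose a site that is opened, and closed less than $d$ time units later, must be inspected during the same period shifted by $d$:

$$open(T_1)\wedge close(T_2)\wedge T_1<T_2<T_1+d\;\rightarrow\;inspect(U)\wedge T_1+d\le U\le T_2+d .$$

Constraint (1) has an instance for each possible pair $(T_1,T_2)$, which gives of the order of $nd$ instances. The following program, with `T` ranging over $[n]$, enforces the rule in size $O(n)$.

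```
low1(0).                      low2(0).
low1(T) :- low1(T+1).         low2(T) :- low2(T+1).
low1(T+1) :- low1(T), not happens(open,T).
low2(T+1) :- low2(T), not happens(close,T).
low2(T+1) :- low1(T).         low1(T-d+1) :- low2(T), T>=d.
low1(T+1) :- low2(T), happens(inspect,T+d).
:- not low2(n+1).
```

The atom `low1(T)` says that every counterexample to the rule has $T_1\ge T$, and similarly for `low2(T)`. The penultimate line uses the consequent: if $T_2\ge T$ and there is an inspection at $T+d$, then a counterexample needs $T_1>T$. The two lower bounds rise until they stop at a counterexample or pass the horizon.

Thus antecedent and consequent are evaluated in one recursion. To generalise this we represent conjunctions as follows.

**Definition 3.1.** A *pattern* $Q$ has a finite non-empty set $V$ of variables and a set $P_y\subseteq[n]$ for each $y\in V$. For each ordered pair $y,z\in V$ it has a non-decreasing function $f_{yz}:[n]\to[n+1]$ and a set $W_{yz}\subseteq[n]$ of *barriers*. Put

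$$g_{yz}(u)=\max\big(\{f_{yz}(u)\}\cup\{t+1: t\in W_{yz},\ t<u\}\big).$$

A *match* is a map $\theta:V\to[n]$ with $\theta(y)\in P_y$ and $\theta(z)\ge g_{yz}(\theta(y))$ for all $y,z$. We write $M_y$ for the set of values that $y$ takes in matches.

A barrier $t\in W_{yz}$ says that $y>t$ implies $z>t$. Barriers are empty except in Section 3.3. Each $g_{yz}$ is non-decreasing, so the pointwise minimum of two matches is a match.

Given a history, a conjunction becomes a pattern as follows.

- $P_y$ is the set of times at which all conditions with timestamp $y$ are true.
- For $y\ne z$, $f_{yz}$ is the pointwise maximum of 0 and the functions in the constraints $z\ge f(y)$, capped at $n+1$.
- $f_{yy}(t)$ is $t+1$ if $t$ violates a constraint on $y$ alone, and is $t$ otherwise.

The matches are exactly the satisfying assignments. The functions $f_{yz}$ are known at grounding time. The sets $P_y$ and $W_{yz}$ are represented by atoms `cond(y,t)` and `bar(y,z,t)`.

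### 3.2 Mapping the Reactive Rules

In the schemas below, `t` ranges over $[n]$ and `y`, `z` range over $V$. Each copy of a subprogram has private copies of the atoms it defines. The subprogram $\mathrm{Sweep}(Q)$ demands that $Q$ have no match.

```
(S1)  low(y,0).
(S2)  low(y,t)       :- low(y,t+1).
(S3)  low(y,t+1)     :- low(y,t), not cond(y,t).
(S4)  low(z,f_yz(t)) :- low(y,t).
(S5)  low(z,t+1)     :- low(y,t+1), bar(y,z,t).
(S6)  empty          :- low(y,n+1).
(S7)  :- not empty.
```

In the example, the consequent told the sweep how late $T_1$ could be, given $T_2$, with the consequent still true. In general we obtain this information by propagating upper bounds for a fixed number of rounds.

**Definition 3.2.** Let $Q$ have $k$ variables, and let sets $D_y\subseteq[n]$ be given. With $\max\emptyset=-1$, put

$$\pi_{yz}(u)=\max\{t\in D_y: g_{yz}(t)\le u\}.$$

The *propagation from* $(b,u)$, for $b\in V$ and $u\in[n]$, is defined by

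$$\mu_0(b)=\max\{t\in D_b:t\le u\},\qquad \mu_0(y)=\max D_y\quad(y\ne b),$$

$$\mu_{j+1}(y)=\min\Big(\mu_j(y),\ \min_{z\in V}\pi_{yz}(\mu_j(z))\Big).$$

We write $\phi^Q_{ab}(u)=\mu_k(a)$, omitting $Q$ when it is clear.

Each $\pi_{yz}$ is non-decreasing and maps $-1$ to $-1$. Each $\mu_j(y)$ lies in $D_y\cup\{-1\}$.

The subprogram $\mathrm{Bound}(Q,b)$ performs the propagation. The atoms `dom(y,t)` represent $D_y$, and `in(t)` means $t\le u$. Here $0\le j<k$, and (B3) is also included for $j=k$.

```
(B1)  up(0,y,t)       :- dom(y,t).                  (y other than b)
(B2)  up(0,b,t)       :- dom(b,t), in(t).
(B3)  up(j,y,t)       :- up(j,y,t+1).
(B4)  pass(j,y,z,0).
(B5)  pass(j,y,z,t+1) :- pass(j,y,z,t), not bar(y,z,t).
(B6)  pass(j,y,z,t+1) :- pass(j,y,z,t), up(j,z,t+1).
(B7)  up(j+1,y,t)     :- dom(y,t), up(j,y,t),
                         [ up(j,z,f_yz(t)), pass(j,y,z,t) for all z ].
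```

Suppose $a$ and $b$ are variables both of $Q$ and of some sweep. To *attach the test* $(Q,a,b)$ to that sweep, we add a copy of $\mathrm{Bound}(Q,b)$ and the clauses

```
in(t) :- low(b,t).          low(a,t+1) :- up(k,a,t).
```

For arbitrary sets $D_y$, convergence can take many more than $k$ rounds. We shall see that $k$ rounds suffice when $D_y=M_y$ and $u\in M_b$, and that this choice of sets can itself be checked with $k$ rounds. The subprogram $\mathrm{Proj}(Q)$ guesses and checks them. It contains the choice `{dom(y,t)} :- cond(y,t)` and two sweeps for each $b\in V$:

- **(P1)** a sweep for $Q$ with $P_b$ replaced by $P_b\setminus D_b$;
- **(P2)** a sweep for the pattern with the single variable $b$ and the single requirement $b\in D_b$, with the test $(Q,b,b)$ attached.

Now take a rule $A\to B_1\vee\dots\vee B_r$ with set $Z$ of shared variables. Regard each $B_i$ as a pattern on its own variables together with all of $Z$. The rule is mapped to the following subprograms:

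- $\mathrm{Proj}(B_i)$ for each $i$;
- for each sequence $(a_1,b_1),\dots,(a_r,b_r)$ of pairs from $Z$, a copy of $\mathrm{Sweep}(A)$ with all the tests $(B_i,a_i,b_i)$ attached.

There are at most $s^{2r}$ such sequences. Each selects a reason for the failure of every disjunct.

### 3.3 Mapping Supportedness

Fix an action atom $act(x)$ in a disjunct $B_i$. Let $S$ be the pattern of $A\wedge B_i$, with the added constraints $y<x$ for the timestamps $y$ of $A$. A support differs from a match of $S$ in one respect: $\theta(y)\in P_y$ is required only when $\theta(y)<\theta(x)$.

To avoid enumerating the sets of variables that precede $x$, we guess the times at which each requirement is waived. For each variable $y$ of $S$, a choice rule for `bar(x,y,t)` selects a set $W_y\subseteq[n]\setminus P_y$. Define two kinds of pattern.

- $S^W$ is obtained from $S$ by replacing each $P_y$ by $P_y\cup W_y$ and setting $W_{xy}=W_y$.
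- $S^W_y$ is $S^W$ with a new variable $w$, subject only to $y\le w<x$.

For each $y$ we include two checks.

- **(W1)** A sweep for $S$ extended by a variable $w$ with $w\in W_y$ and $y\le w<x$. This sweep is *lenient*: for the variables of $S$, clause (S3) has the additional body atom `low(x,t+1)`.
- **(W2)** The subprogram $\mathrm{Proj}(S^W_y)$, with constraints requiring its atom `dom(w,t)` for every $t\in[n]\setminus(P_y\cup W_y)$.

Finally we include $\mathrm{Proj}(S^W)$ and, using its atoms, the clause `supported(act,t) :- dom(x,t)`.

### 3.4 Summary

The program $\mathrm{Lin}(F,n)$ contains the initial state, the external events named in $F$, the event theory and $C_{pre}$. It contains the definitions of the `cond` atoms and the subprograms of Sections 3.2 and 3.3. For every action and $1\le t\le n$ it also contains

```
{happens(act,t)}.        :- happens(act,t), not supported(act,t).
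```

Every schema has at most one time variable.

## 4 Formal Results

**Theorem 4.1 (Soundness, completeness and size).** Let $F$ satisfy the two assumptions of Section 2.1. Then $\mathrm{Lin}(F,n)$ is faithful for $F_n$ and has exactly one answer set for each reactive model. Its size is $O(s^{2r}v^5|F|\,n)$.

We first outline the proof.

- **Step 1:** We determine what a sweep with attached tests computes.
- **Step 2:** We show that $\mathrm{Proj}(Q)$ accepts exactly the guess $D_y=M_y$, and that the functions $\phi_{ab}$ then determine which partial assignments extend to matches.
- **Step 3:** We deduce that the reactive rules are enforced.
- **Step 4:** We show that exactly one guess of barriers is accepted, and that it gives the correct `supported` atoms.
- **Step 5:** We assemble the program and count its size.

*Proof.*

**Step 1.** Once the `cond`, `bar` and `dom` atoms are fixed, a sweep and its tests form a positive program, apart from (S7). We say that the sweep *passes* if the least model of this program contains `empty`.

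**Lemma 4.2.** A sweep for $Q$ with tests $(Q_i,a_i,b_i)$ passes if and only if $Q$ has no match $\theta$ such that

$$\theta(a_i)>\phi^{Q_i}_{a_ib_i}(\theta(b_i))\quad\text{for all }i.\tag{2}$$

The lenient sweep (W1) passes if and only if there are no support $\theta$ and time $t\in W_y$ with $\theta(y)\le t<\theta(x)$.

*Proof.* Consider a copy of Bound in which `in(t)` holds exactly for $t\le u$. We claim that `up(j,y,t)` is derived exactly when $t\le\mu_j(y)$. For $j=0$ this follows from (B1)–(B3). Assume it for $j$. By (B4)–(B6), `pass(j,y,z,t)` is derived exactly when every barrier $t'<t$ in $W_{yz}$ has $t'+1\le\mu_j(z)$. So the body of (B7) says that $t\in D_y$, that $t\le\mu_j(y)$, and that $g_{yz}(t)\le\mu_j(z)$ for all $z$. The largest such $t$ is $\mu_{j+1}(y)$, and (B3) completes the induction.

Suppose a match $\theta$ satisfies (2). Take the atoms `low(y,t)` with $t\le\theta(y)$, together with the `in`, `up` and `pass` atoms derived from them. This set is closed under (S1) and (S2). It is closed under (S3) because $\theta(y)\in P_y$. It is closed under (S4) and (S5) because $f_{yz}$ is non-decreasing and $\theta(z)\ge g_{yz}(\theta(y))$. By the claim and (2), it is closed under the clauses that attach the tests. It contains no atom `low(y,n+1)`. Hence the least model omits `empty`.

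Conversely, suppose the least model omits `empty`. Let $\theta(y)\le n$ be the largest $t$ for which it contains `low(y,t)`. By (S2) it contains `low(y,t)` exactly for $t\le\theta(y)$. Then (S3) gives $\theta(y)\in P_y$, and (S4) and (S5) give $\theta(z)\ge g_{yz}(\theta(y))$. The claim and the attaching clauses give (2).

In the lenient sweep, closure under the modified (S3) says that each variable $z$ of $S$ has $\theta(z)\in P_z$ or $\theta(z)\ge\theta(x)$. The rest of the argument is unchanged. ∎

**Step 2.** We write $D=M$ if $D_y=M_y$ for all $y$.

**Lemma 4.3.** Suppose $M_y\subseteq D_y\subseteq P_y$ for all $y$.

(a) If $\theta$ is a match with $\theta(b)\le u$, then $\theta\le\mu_j$ for every $j$ in the propagation from $(b,u)$.

(b) $D=M$ if and only if

$$\phi_{bb}(u)\ge u\quad\text{for all }b\in V\text{ and }u\in D_b.\tag{3}$$

In that case, for $u\in D_b$, the propagation from $(b,u)$ yields a match $\mu_k$ with $\mu_k(b)=u$.

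(c) Let $D=M$ and $\emptyset\ne Z\subseteq V$. A map $\tau:Z\to[n]$ extends to a match if and only if $\tau(a)\le\phi_{ab}(\tau(b))$ for all $a,b\in Z$.

*Proof.* (a) Since $\theta(y)\in D_y$, we have $\theta\le\mu_0$. If $\theta\le\mu_j$, then $g_{yz}(\theta(y))\le\theta(z)\le\mu_j(z)$, so $\theta(y)\le\pi_{yz}(\mu_j(z))$. Hence $\theta\le\mu_{j+1}$.

(b) If $D=M$, then (3) follows from (a). Conversely, assume (3) and consider the propagation from $(b,u)$ with $u\in D_b$. We first show that $\mu_k=\mu_{k-1}$.

Say that $y$ *drops at* $j$ if $\mu_j(y)<\mu_{j-1}(y)$. In that case $\mu_j(y)=\pi_{yz}(\mu_{j-1}(z))$ for some $z$. If $j\ge2$, this $z$ drops at $j-1$, since otherwise

$$\mu_{j-1}(y)\le\pi_{yz}(\mu_{j-2}(z))=\pi_{yz}(\mu_{j-1}(z))=\mu_j(y).$$

Suppose some variable drops at $k$. Tracing backwards gives variables $y_0,\dots,y_k$ and values $t_j=\mu_j(y_j)$ such that, for $1\le j\le k$, the variable $y_j$ drops at $j$ and $t_j=\pi_{y_jy_{j-1}}(t_{j-1})$. There are only $k$ variables, so $y_i=y_j$ for some $i<j$. Then

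$$t_j<\mu_{j-1}(y_j)\le\mu_i(y_i)=t_i .$$

In particular $t_i\ge0$, so $t_i\in D_{y_i}$.

Let $\mu'$ be the propagation from $(y_i,t_i)$. The maps $\pi$ are non-decreasing, so induction gives $\mu'_l(y_{i+l})\le t_{i+l}$ for $0\le l\le j-i$. Therefore

$$\phi_{y_iy_i}(t_i)\le\mu'_{j-i}(y_j)\le t_j<t_i,$$

which contradicts (3). Thus $\mu_k=\mu_{k-1}$.

By (3), $\mu_k(b)=u\ge0$. Since $\pi_{bz}(-1)=-1$, no value $\mu_{k-1}(z)$ is $-1$. So $\mu_k(y)\in D_y\subseteq P_y$ for all $y$, and $g_{yz}(\mu_k(y))\le\mu_{k-1}(z)=\mu_k(z)$. Hence $\mu_k$ is a match and $u\in M_b$. As $b$ and $u$ were arbitrary, $D=M$.

(c) Necessity follows from (a). For sufficiency, the case $a=b$ shows that $\mu_0(b)=\tau(b)$ in the propagation from $(b,\tau(b))$. So $\tau(b)\in D_b$. By (b), this propagation yields a match $\theta_b$ with $\theta_b(b)=\tau(b)$. It also has $\theta_b(a)=\phi_{ab}(\tau(b))\ge\tau(a)$ for all $a\in Z$. The pointwise minimum of the matches $\theta_b$, for $b\in Z$, is a match extending $\tau$. ∎

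By Lemma 4.2, the sweeps (P1) pass exactly when $M_b\subseteq D_b$ for all $b$, and the sweeps (P2) pass exactly when (3) holds. By Lemma 4.3(b), $\mathrm{Proj}(Q)$ accepts the guess $D=M$ and no other.

**Step 3.** A rule is false exactly when $A$ has a match $\theta$ whose restriction to $Z$ extends to no match of any $B_i$. By Lemma 4.3(c), this means that for every $i$ there are $a_i,b_i\in Z$ with $\theta(a_i)>\phi^{B_i}_{a_ib_i}(\theta(b_i))$. By Lemma 4.2, the rule is therefore true exactly when all its copies of $\mathrm{Sweep}(A)$ pass.

**Step 4.** We use the notation of Section 3.3.

**Lemma 4.4.** Exactly one choice of the sets $W_y$ passes (W1) and (W2). For this choice, the values of $x$ in matches of $S^W$ are exactly its values in supports.

*Proof.* For any $W$, every match $\theta$ of $S^W$ is a support. Indeed, if $\theta(y)\notin P_y$ then $\theta(y)\in W_y$, and this barrier forces $\theta(x)\le\theta(y)$.

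Supports are closed under pointwise minimum. This holds for the temporal constraints because they are monotone. For the conditions, let $\theta=\min(\theta_1,\theta_2)$ and suppose $\theta(y)=\theta_1(y)<\theta(x)$. Then $\theta_1(y)<\theta_1(x)$, so $\theta(y)\in P_y$. Hence, whenever some support has $x\ge u$, there is a least such support $\lambda_u$.

Define

$$W^*_y=\{t\in[n]\setminus P_y:\ \text{no support }\theta\text{ has }\theta(y)\le t<\theta(x)\}.$$

We claim that each $\lambda_u$ is a match of $S^{W^*}$. Every support respects the barriers $W^*$, by their definition. It remains to consider a value $t=\lambda_u(y)\notin P_y$. Here $t\ge\lambda_u(x)\ge u$. So any support $\theta$ with $\theta(x)>t$ has $\theta\ge\lambda_u$, and thus $\theta(y)\ge t$. Equality is impossible, since $t\notin P_y$ and $t<\theta(x)$. Therefore $t\in W^*_y$, which proves the claim.

By Lemma 4.2, (W1) passes exactly when $W_y\subseteq W^*_y$. By Step 2, (W2) passes exactly when every $t\notin P_y\cup W_y$ satisfies $\theta(y)\le t<\theta(x)$ for some match $\theta$ of $S^W$. Matches are supports, so this implies $W^*_y\subseteq W_y$. Thus only $W^*$ can pass both checks.

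The choice $W^*$ passes (W1). For (W2), let $t\notin P_y\cup W^*_y$. Some support has $\theta(y)\le t<\theta(x)$, so $\lambda_{t+1}$ exists and has the same property. By the claim it is a match, as required.

Finally, if a support has $x=u$, then $\lambda_u$ is a match with $x=u$. ∎

**Step 5.** Set the constraints aside and split the program into the following layers:

1. the choice of actions and the event theory;
2. the atoms for the conditions of the rules;
3. the choice of barriers and the `cond` atoms depending on it;
4. the choice of `dom` atoms, with the `cond` and `supported` atoms depending on it;
5. the sweeps and their tests.

Each history, with each choice of barriers and `dom` atoms, gives exactly one answer set. By Steps 2 and 4, the checks retain exactly one of these for each history. By Steps 3 and 4, the remaining constraints retain it exactly when the history is a reactive model.

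Every pattern has at most $v+1$ variables. So Sweep has size $O(v^2n)$, Bound has size $O(v^3n)$ and Proj has size $O(v^4n)$. Each disjunct accounts for one copy of Proj and at most $s^{2r}$ copies each of Sweep and Bound. Each action atom accounts for $O(v)$ copies of Sweep and Proj.

The conditions that an antecedent or disjunct places on a variable are conjoined once, at total cost $O(v|F|n)$. Each pattern then refers to the resulting atoms. The sum is $O(s^{2r}v^5|F|n)$. ∎

## 5 Limits on Further Improvement

If an action can occur at any time, a faithful program must mention $n$ atoms. So the dependence on $n$ in Theorem 4.1 is optimal. We now show that this dependence is out of reach for the design of Reactive ASP, and then consider the dependence on $r$.

Both of the next constructions use *permission rules* $true\to act(U)$. Such a rule supports its action at every time, and is true if the action occurs at least once.

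### 5.1 Separating Antecedents from Consequents

**Definition 5.1.** A program for $F_n$ is *separated* if it is the union of a program $G$ and a set of *joining constraints*, each assigned to a reactive rule, with the following properties.

1. Every reactive interpretation is described by an answer set of $G$.
2. Each joining constraint has two properties $\alpha,\beta$ of histories, such that an answer set of $G$ violates it exactly when its history has both. Here $\alpha$ depends only on when the events and fluents named in the rule's antecedent are true. Likewise $\beta$ depends only on those named in its consequent.

Reactive ASP is separated, with the instances of (1) as joining constraints. It remains so under any rewriting that preserves the meaning of `ant` and `consTrue`. The definition also permits entirely different properties $\alpha$ and $\beta$, however they are computed.

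**Theorem 5.1.** Let $s,r\ge1$ and $q=\min(s,2r)$.

(i) For $d\ge q$ and $n\ge2d$, there is a framework of length $O(q)$, with at most $s$ shared variables and $r$ disjuncts per rule, for which every faithful separated program has at least

$$(n-2d+1)\binom{d-1}{q-1}$$

joining constraints. It uses only difference constraints. For fixed $q$ and $d=\lfloor n/3\rfloor$, the bound is $\Omega(n^q)$.

(ii) Every framework with these parameters that satisfies the assumptions of Section 2.1 has a faithful separated program of size $O(s^qv^5|F|\,n^q)$.

*Proof.* (i) Let $m=\lceil q/2\rceil\le r$. For a tuple $\bar t=(t_1,\dots,t_q)$ and $1\le i\le m$, define the integer interval

$$I_i(\bar t)=[\,t_{2i-1}+d,\ t_{\min(2i,q)}+d\,].$$

The framework has actions $e_1,\dots,e_q,c_1,\dots,c_m$, a permission rule for each, an empty causal theory, and the rule

$$\bigwedge_{j=1}^q e_j(T_j)\ \wedge\ T_1<\dots<T_q<T_1+d\ \rightarrow\ \bigvee_{i=1}^m\big[c_i(U_i)\wedge U_i\in I_i(\bar T)\big].$$

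For $q=2$ this is the rule of Section 3.1.

Consider the tuples with $1\le t_1\le n-2d+1$ and $t_1<\dots<t_q<t_1+d$. Their number is the stated bound, and their intervals lie within $[2,n]$. For two such tuples, let $h(\bar t,\bar u)$ be the history in which

- $e_j$ occurs only at $t_j$, and
- $c_i$ occurs at exactly the times in $[1,n]$ outside $I_i(\bar u)$.

This is a reactive interpretation that satisfies the permission rules. The main antecedent has the single match $\bar t$. So $h(\bar t,\bar u)$ fails to be a model exactly when $I_i(\bar t)\subseteq I_i(\bar u)$ for all $i$.

In particular $h(\bar t,\bar t)$ is not a model. By property 1 and faithfulness, it has both properties of some joining constraint. Suppose the same constraint serves for $h(\bar u,\bar u)$. Whichever rule it is assigned to, each of its two properties depends only on the $e_j$ or only on the $c_i$. The constraint therefore also rejects $h(\bar t,\bar u)$ and $h(\bar u,\bar t)$.

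By faithfulness, neither of these is a model. So $I_i(\bar t)=I_i(\bar u)$ for all $i$, and hence $\bar t=\bar u$. Distinct tuples thus need distinct constraints.

(ii) Keep the parts of $\mathrm{Lin}(F,n)$ for the choice of actions, the causal theory and supportedness. Consider a rule with shared variables $Z$, and include Proj for its antecedent and for each disjunct.

For each $Z'\subseteq Z$ of size $\min(|Z|,2r)$ and each $\tau:Z'\to[n]$, use a joining constraint with these properties:

- $\alpha$: the map $\tau$ extends to a match of $A$;
- $\beta$: the map $\tau$ extends to no match of any $B_i$.

If the rule is true, none of these constraints is violated. If it is false, take $\theta$ and the pairs $(a_i,b_i)$ from Step 3 of Theorem 4.1. Some $Z'$ contains all these pairs. By Lemma 4.3(c), the constraint for the restriction of $\theta$ to $Z'$ is violated.

If $|Z|=1$, both properties can be read from the `dom` atoms. Otherwise $q\ge2$. In that case include, for each pattern, each $b\in Z$ and each $u\in[n]$, a copy of Bound with the facts `in(t)` for $t\le u$. This costs $O(v^4n^2)$ per pattern. By Lemma 4.3(c), extendability of $\tau$ is now a conjunction of at most $q^2$ `up` atoms. There are at most $s^q(n+1)^q$ pairs $(Z',\tau)$, which gives the bound, with a constant depending only on $q$. ∎

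### 5.2 The Number of Disjuncts

**Definition 5.2.** For $\ell\ge1$, a program is *$(d,\ell)$-local of width $\omega$* if each atom is either *global* or has a *phase* modulo $d$, in such a way that

- there are at most $\omega$ global atoms and at most $\omega$ atoms of each phase;
- `happens(e,t)`, unless it is global, has phase $t\bmod d$;
- the phases in each clause lie among $\ell+1$ cyclically consecutive residues.

Such programs arise from non-ground programs in which each clause has at most one variable, a time variable $T$. Suppose each atom has at most one time argument, which is a constant or has the form $T+jd+i$ with $0\le i\le\ell$. If times are confined to $[2d+1]$, the grounding is $(d,\ell)$-local. Its width is at most three times the length of the non-ground program.

**Theorem 5.2.** Let $r\ge2$, $m=\binom r{\lfloor r/2\rfloor}$, $d=2m$ and $n=2d$. There is a framework $F$ of length $O(r)$, with $s=2$ and at most $r$ disjuncts per rule, such that every faithful $(d,\ell)$-local program for $F_n$ of width $\omega$ satisfies

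$$\ell\,\omega=\Omega(2^r/r^{3/2}).$$

For this framework, $\mathrm{Lin}(F,n)$ is $(d,1)$-local of width $O(r4^r)$.

*Proof.* The framework has a fluent $p$ that is always true, actions $c_1,\dots,c_r$ with permission rules, and the rule

$$p(T_1)\wedge p(T_2)\wedge 1\le T_1\le m<T_2\le d\ \rightarrow\ \bigvee_{i=1}^r\big[c_i(U_1)\wedge c_i(U_2)\wedge U_1=T_1+d\wedge U_2=T_2+d\big].$$

The time arguments in a clause of $\mathrm{Lin}(F,n)$ are among $t$, $t+1$, $t\pm d$, $0$ and $n+1$, for some $t$. Declare the untimed atoms and those at $0$ and $n+1$ global. The count in Step 5 then gives the last assertion.

*The histories.* List the subsets of $\{1,\dots,r\}$ of size $\lfloor r/2\rfloor$ as $K_1,\dots,K_m$. For $J,J'\subseteq\{1,\dots,m\}$, let $h(J,J')$ have every action at every time, with two kinds of exception:

- for $t\in J$, only the $c_i$ with $i\in K_t$ occur at $d+t$;
- for $t\in\{1,\dots,m\}\setminus J'$, only the $c_i$ with $i\notin K_t$ occur at $d+m+t$.

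The main rule fails exactly when $K_t\subseteq K_{t'}$ for some $t\in J$ and $t'\notin J'$. This inclusion means $t=t'$. So $h(J,J')$ is a reactive model exactly when $J\subseteq J'$.

*The cut.* Let $\Pi$ be faithful and $(d,\ell)$-local of width $\omega$. If $\ell>m$ the bound is immediate, so assume $\ell\le m$. For each clause choose $t\in\{1,\dots,2m\}$ such that its phases lie among $t,\dots,t+\ell$. Put the clause in $\Pi_1$ if $t\le m$, and in $\Pi_2$ otherwise.

Let $\mathcal A_1$ consist of the global atoms and those with phases $1,\dots,m+\ell$. Let $\mathcal A_2$ consist of the global atoms and those with phases $m+1,\dots,2m+\ell$. Then $\Pi_i$ mentions only atoms of $\mathcal A_i$, and $|\mathcal A_1\cap\mathcal A_2|\le N$, where $N=3\ell\omega$.

*The signatures.* For each $J$ choose an answer set $X_J$ describing $h(J,J)$. Choose also an order and supporting clauses that witness its well-supportedness. The *signature* of $J$ lists $X_J\cap\mathcal A_1\cap\mathcal A_2$ in this order, and marks each atom with the part $\Pi_i$ containing its supporting clause. There are at most $(2N+1)^N$ signatures.

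Suppose distinct $J$ and $J'$ have the same signature. We may assume $J\not\subseteq J'$. Put

$$Y=(X_J\cap\mathcal A_1)\cup(X_{J'}\cap\mathcal A_2).$$

This set agrees with $X_J$ on $\mathcal A_1$ and with $X_{J'}$ on $\mathcal A_2$, so it satisfies $\Pi$. The orders on its two parts agree on their intersection, and therefore extend to a linear order on $Y$.

An atom of $Y$ that lies in only one $\mathcal A_i$ keeps its supporting clause, which belongs to $\Pi_i$. An atom in both uses its clause from $X_J$ if it is marked $\Pi_1$, and its clause from $X_{J'}$ otherwise. Hence $Y$ is an answer set. But it describes $h(J,J')$, which is not a model.

All $2^m$ signatures are therefore distinct. So $(2N+1)^N\ge2^m$, and $N=\Omega(m/\log m)=\Omega(2^r/r^{3/2})$. ∎

Without locality we have only a conditional limit, obtained by a routine reduction.

**Proposition 5.3.** If a polynomial-time algorithm maps every framework $F$ with difference constraints and constant bounds to a faithful program for $F_2$, then NP = coNP.

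*Proof.* Take a CNF formula with no tautological clause. For a variable $j$ of a clause $C$, let $b_{Cj}\in\{0,1\}$ be the value that falsifies its literal. Use no events, a fluent $p$ that is always true, and the rule

$$\bigwedge_j\big[p(T_j)\wedge T_j\le1\big]\rightarrow\bigvee_C\ \bigwedge_{j\in C}\big[p(U_j)\wedge U_j=T_j+1\wedge U_j=b_{Cj}+1\big].$$

The only history is a reactive model exactly when every assignment falsifies a clause. Existence of an answer set is in NP, so the mapping would put unsatisfiability in NP. ∎

## 6 Discussion and Related Work

### 6.1 Comparison with Reactive ASP

The table gives the worst-case dependence on $n$ under the assumptions of Section 2.1. The length of the framework is bounded, and its deadlines are unrestricted.

| Mapping | Ground size |
|---|---|
| Reactive ASP | $\Theta(n^v)$ |
| Best separated mapping | $\Theta(n^{\min(s,2r)})$ |
| Best mapping | $\Theta(n)$ |

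The new mapping keeps the atoms `happens` and `holds`, so weak constraints over them keep their meaning. Preferences stated through the `cons` atoms of Reactive ASP do not carry over directly. Omitting the support constraint for an action permits its proactive or preemptive use, as in Broda et al.

### 6.2 Other Approaches

Rule decomposition (Bichler et al. 2016) reduces the number of variables in a clause. Applied to the definitions of `ant` and `cons`, it leaves the program separated, so Theorem 5.1 still applies. Body-decoupled grounding (Besin et al. 2022) makes the exponent depend on predicate arity, but produces disjunctive programs.

Temporal programs over finite traces have a translation linear in the horizon (Cabalar et al. 2018), but their operators carry no numerical deadlines. Becker et al. (2025) handle a metric next operator independently of time granularity, using a solver for difference constraints. Diéguez et al. (2026) reduce general metric formulas to logic programs. Our target is ordinary ASP, and our rules may relate many time variables through cyclic constraints.

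Bollig et al. (2018) translate first-order logic over message sequence charts into communicating finite-state machines. A fixed delay can be viewed as a FIFO channel. Their theorem therefore appears already to yield linear encodings for difference-constraint rules of a fixed shape, with a non-elementary bound on the coefficient. They too guess and verify the positions at which cyclic patterns hold. Fortin (2019) extends the logical analysis to general monotone relations. Theorem 4.1 supplies the coefficient $s^{2r}\,\mathrm{poly}(|F|)$, unique answer sets, and supportedness at polynomial cost.

Several of our ingredients are classical. A sweep without tests is the Horn order encoding of constraints closed under minimum (Jeavons and Cooper 1995; Petke and Jeavons 2011). The pairwise criterion in Lemma 4.3(c) is an instance of decomposability under a majority operation (Montanari 1974; Baker and Pixley 1975). The convergence argument in Lemma 4.3(b) is modelled on that for the Bellman–Ford algorithm. The lower bounds use fooling sets (Kushilevitz and Nisan 1997). Wallon and Mengel (2020) use communication complexity in a similar way to bound the width of CNF encodings.

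## 7 Conclusion and Future Work

For instantiated KELPS frameworks with monotone temporal constraints, evaluating antecedents and consequents separately costs $\Theta(n^{\min(s,2r)})$ in the worst case. Evaluating them in one recursion brings the cost down to linear in $n$, independently of the deadlines.

These results concern ground size. We have not implemented the mapping, and its recursion and auxiliary choices may affect solving time. The gap between the lower bound of about $2^r$ for local programs and our factor $s^{2r}$ remains open. We would also like a multi-shot version of the mapping, and a treatment of non-time variables that avoids instantiating them in advance.
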